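\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Create}{\textsc{Create}}
\newcommand{\Merge}{\textsc{Merge}}
\newcommand{\Decode}{\textsc{Decode}}
\newcommand{\Rebuild}{\textsc{Rebuild}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Deterministic Mergeable CDF Estimation\\ Using $O(\eps^{-1}\log\log n)$ Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a data set is spread over many machines, its distribution is often estimated by summarizing the pieces and repeatedly merging the summaries. We study how small such a summary can be if it must never fail. The data are elements of $[n]$, an adversary chooses both the data and the order of the merges, and every summary must determine the empirical CDF of its data to within $\eps$. Since 2004 the best bound in terms of $n$ has been that of the q-digest, which uses $O(\eps^{-1}\log n)$ words. For a single stream $\Theta(\eps^{-1})$ words are now known to be optimal, but applying a streaming algorithm to its own outputs causes the errors to accumulate.

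We construct a deterministic, fully mergeable summary of $O(\eps^{-1}\log\log n)$ words. This reduces the overhead of the q-digest exponentially, and it is optimal up to the factor $\log\log n$. The starting point is an invariant from CDF estimation with threshold queries, in which the error at a threshold is proportional to its depth in binary search. We show that this invariant survives any number of compressions. The method also gives an exponential reduction in the overhead for multivariate CDFs in every fixed dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantiles are routinely computed for data that are never collected in one place. A sensor combines its readings with the messages of its children in a routing tree \citep{qdigest}. A database keeps one summary for each block of a table and combines them to answer a query. \citet{mergeable} formalized the property needed in these applications: a summary is \emph{fully mergeable} if two summaries can always be combined into one with the same size bound and the same accuracy. Two features of the applications make this property difficult to achieve.
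\begin{enumerate}
\item The pattern of merges is not under the algorithm's control. It may be a balanced tree, a long path, or any mixture of the two. A summary is built without knowing what it will later be merged with.
\item The data need not be stochastic, and they may depend on earlier summaries. For example, a seller may use estimated quantiles to set prices, which then influence future observations \citep{ogkg}. The usual guarantees for randomized summaries assume that there is no such feedback. A deterministic guarantee holds even against an adversary who reads every summary.
\end{enumerate}
This paper addresses the following question: \emph{how large must a deterministic, fully mergeable summary be in order to estimate the empirical CDF of at most $T$ elements of $[n]$ to within $\eps$?} As usual, size is measured in words of $\log n+\log T$ bits. The known upper bounds are $O(\eps^{-1}\log n)$ words \citep{qdigest} and $O(\eps^{-1}\log^2(\eps T))$ words \citep{mrl}, while $\Omega(\eps^{-1})$ words are necessary. We prove that \emph{$O(\eps^{-1}\log\log n)$ words suffice} (Theorem~\ref{thm:main}). Thus, when $T$ is polynomial in $n$, the size falls from $O(\eps^{-1}\log^2 n)$ bits to $O(\eps^{-1}\log n\log\log n)$ bits. For data in $[n]^d$, with $d$ fixed, we obtain $\eps^{-1}\log^{O(1)}(\eps^{-1}\log(nT))$ words (Theorem~\ref{thm:multi}).

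\subsection{Relation to threshold queries and streaming}

\citet{ogkg} study a model in which monotone functions arrive one at a time, and the algorithm must estimate their average after evaluating each of them at a few thresholds. The CDF described by a summary is a monotone function, so a large summary that absorbs a sequence of small ones faces a problem of this kind. The last algorithm in their Appendix~C places each new threshold at the midpoint of an interval in which it was uncertain. Its error at a point is proportional to the number of halvings performed around that point. We adopt this form of guarantee as our invariant.

The new difficulty is that the arriving functions are themselves estimates. Suppose that at every merge we insert the smaller summary into the larger one, using the optimal streaming sketch of \citet{gsw}. An element can belong to the smaller side $\log T$ times, and it is approximated anew each time. Running the sketch with accuracy $\eps/\log T$ compensates for this, but loses the entire advantage over the q-digest.

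\subsection{Techniques}

A summary spends bits on the locations of its thresholds and on the counts between them. We reduce the two costs by different arguments.

For the locations, we allow an error proportional to depth, reaching $\eps/2$ at the deepest thresholds. Because a CDF is monotone, an estimate at a deep threshold can be derived from the estimates at two shallower thresholds around it. The derived estimate does not inherit the old error at the deep threshold. We use this to discard all but $O(\eps^{-1}\log n\log\log n)$ thresholds without weakening the invariant. The remaining thresholds form a binary search tree and cost $O(1)$ bits each. Unlike the q-digest, this procedure needs no record of how much mass was previously moved to each node. We may therefore perturb the counts freely, provided we account for the perturbation.

For the counts, we classify a merge by the ratio of the two weights. If the ratio is about $2^j$, then absorbing the smaller summary calls for counters of $O(j)$ bits. An element can be on the smaller side of such a merge only $(\log T)/j$ times, so accuracy $\eps j/\log T$ is sufficient. That accuracy requires about $(\log T)/(\eps j)$ counters. The cost is $O(\eps^{-1}\log T)$ bits regardless of $j$, and one sketch serves all values between $j$ and $2j$. Only $O(\log\log n)$ such sketches are needed.

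\subsection{Related work}

In the comparison model, \citet{gk} gave a deterministic streaming algorithm that stores $O(\eps^{-1}\log(\eps T))$ elements, and \citet{cv} proved this optimal. That algorithm is one-way mergeable \citep{mergeable}, meaning that summaries can be inserted into one running summary. The earlier algorithm of \citet{mrl} supports arbitrary merges at the cost of another logarithmic factor. Randomized mergeable summaries can store a number of elements independent of $T$ \citep{mergeable,kll}. Full mergeability for relative error was recently studied by \citet{dv}.

The closest work is that of \citet{gsw}, who improved on the q-digest for a single stream and obtained $O(\eps^{-1})$ words. \citet{wang} proved a matching lower bound. We use their sketch as a black box. We also borrow two ideas from its construction: filling a tree of counters from the top down, and running an inner sketch whose universe is the set of leaves of an outer tree. Our contributions are the compression procedure of Section~\ref{sec:compress} and the division into weight ratios of Section~\ref{sec:buffer}, which together permit arbitrary merges.

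For axis-parallel ranges in fixed dimension, deterministic summaries were given by \citet{bagchi}, \citet{stz} and \citet{hsst}. Their sizes in words contain powers of $\log n$ or $\log T$. Theorem~\ref{thm:multi} replaces these by powers of $\log\log(nT)$ and $\log(1/\eps)$.

\section{Merging Model}\label{sec:model}

All logarithms have base $2$. We identify a nonnegative measure on $[n]$ with its cumulative function $G:\{0,\ldots,n\}\to\mathbb{R}$. Its \emph{mass} is $G(n)$. For an integer interval $u=(a,b]$ we write $G(u)=G(b)-G(a)$. The counting measure of a multiset $X$ is denoted by $F_X$, and the \emph{weight} of $X$ is $|X|$.

A \emph{summary scheme} consists of three deterministic procedures, which know $n$, $\eps$, and an upper bound $T$ on the total weight.
\begin{enumerate}
\item $\Create(x)$ returns a summary of the multiset $\{x\}$.
\item $\Merge(S,S')$ takes summaries of $X$ and $X'$ and returns a summary of their multiset union.
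\item $\Decode(S)$ returns a measure on $[n]$.
\end{enumerate}
The scheme has \emph{accuracy $\eps$} if every summary of every multiset $X$ with $|X|\le T$ decodes to a measure $G$ with $\|G-F_X\|_\infty\le\eps|X|$. This must hold for every tree of merges. The \emph{size} of the scheme is the largest number of bits in such a summary. It does not include scratch space used during a merge.

We assume that $\eps\le\frac12$ and, enlarging the universe if necessary, that $n=2^w$ with $w\ge2$. We also assume $T\ge1/\eps$, since otherwise $X$ itself fits in $O(1/\eps)$ words. Let $L=\lceil\log T\rceil$. Fix the powers of two $\theta$ and $\delta$ that satisfy
\begin{equation}\label{eq:params}
\frac{\eps}{4w}<\theta\le\frac{\eps}{2w},\qquad
\frac{\eps}{16L}<\delta\le\frac{\eps}{8L}.
\end{equation}

\subsection{Accuracy graded by depth}

The \emph{dyadic intervals} are those obtained from $(0,n]$ by repeated halving. A dyadic interval $u$ of length $n/2^\ell$ has \emph{level} $\ell(u)=\ell$. A threshold $i\in\{0,\ldots,n\}$ \emph{splits} $(a,b]$ if $a<i<b$. Let $\dep(i)$ be the number of dyadic intervals that $i$ splits. There is one such interval at each level $0,\ldots,\dep(i)-1$, and $\dep(i)\le w$. The endpoints of a dyadic interval $u$ have depth at most $\ell(u)$, while thresholds that split $u$ have depth at least $\ell(u)+1$.

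Let $X$ have weight $W$. A measure $G$ of mass $W$ is \emph{$e$-accurate} for $X$ if
\begin{equation}\label{eq:graded}
|G(i)-F_X(i)|\le\theta W\dep(i)+e\qquad\text{for all }i.
\end{equation}
If $G$ is $e$-accurate for $X$ and $G'$ is $e'$-accurate for $X'$, then $G+G'$ is $(e+e')$-accurate for the union.

Section~\ref{sec:compress} shows how to simplify a measure without increasing $e$. Section~\ref{sec:buffer} shows how to add up many small measures with a controlled increase in $e$. Section~\ref{sec:algorithm} combines these steps into a summary scheme, and Section~\ref{sec:multi} treats higher dimensions.

\section{Using monotonicity to compress an estimate}\label{sec:compress}

Let $G$ be a measure of mass $W>0$ and put $\tau=\theta W$. For dyadic intervals $u\subseteq v$, call $v$ an \emph{anchor} of $u$ if
\begin{equation}\label{eq:anchor}
G(v)\le\tau\left(\ell(u)-\ell(v)+\tfrac12\right).
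\end{equation}
Starting from $(0,n]$, repeatedly halve any interval that has at least two elements and has no anchor. This produces a partition $\cP(G)$. We call its members \emph{cells} and their endpoints \emph{boundaries}. Define
\begin{equation}\label{eq:c}
c(i)=\begin{cases}
\dep(i)&\text{if $i$ is a boundary},\\
\ell(u)+\frac12&\text{if $i$ splits the cell $u$}.
\end{cases}
\end{equation}
In the second case $c(i)\le\dep(i)-\frac12$. The difference between $\dep(i)$ and $c(i)$ will pay for data that arrive after the partition has been chosen.

\begin{lemma}\label{lem:partition}
The partition $\cP(G)$ has $O(\theta^{-1}\log w)$ cells. If $G$ is $e$-accurate for $X$, the threshold $i$ splits the cell $(a,b]$, and $G(a)\le y\le G(b)$, then $|y-F_X(i)|\le\tau c(i)+e$.
\end{lemma}

\begin{proof}
A halved interval is not its own anchor, so its mass exceeds $\tau/2$. For $s\ge0$, let class $s$ consist of the halved intervals with mass in $(2^{s-1}\tau,2^s\tau]$. A member of this class cannot contain two disjoint members, and every dyadic interval between two nested members is also a member. Hence the class consists of descending paths whose top intervals are disjoint. There are at most $2^{1-s}/\theta$ such paths.

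If $u$ lies on a path with top $v$, then $v$ is not an anchor of $u$, so $\ell(u)-\ell(v)<2^s$. Each path therefore has at most $\min\{2^s,w\}$ members. The number of halved intervals is at most
\[
\sum_{s\ge0}\frac{2^{1-s}}{\theta}\min\{2^s,w\}\le\frac{2(\log w+3)}{\theta},
\]
and the number of cells is one more than the number of halved intervals.

For the second claim, the cell $u=(a,b]$ is not a singleton, so it has an anchor $v=(a',b']$. By monotonicity of $G$ and $F_X$, followed by \eqref{eq:graded} and \eqref{eq:anchor},
\[
y-F_X(i)\le G(b')-F_X(a')=G(v)+G(a')-F_X(a')\le G(v)+\tau\ell(v)+e\le\tau c(i)+e.
\]
The same bound holds for $F_X(i)-y\le F_X(b')-G(a')$.
\end{proof}

Storing a precise count for every cell would cost another factor of $\log w$. The next step leaves only $O(1/\theta)$ cells with positive mass.

\begin{proposition}\label{prop:compress}
From $G$ alone one can compute a measure $G^*$ of mass $W$ with the following properties.
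\begin{enumerate}
\item It is supported on $O(1/\theta)$ points, each of which is the first or last element of a cell of $\cP(G)$.
\item If $G$ is $e$-accurate for $X$, then $|G^*(i)-F_X(i)|\le\tau c(i)+e$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
The interval $(0,n]$ is halved, so each cell is either the left or the right half of its parent. Call it a left cell or a right cell accordingly. Divide the sequence of cells into maximal runs of the same kind. If a left cell is immediately followed by a right cell, their common endpoint is the midpoint of both parents, so they are siblings. The parents of such pairs are disjoint and have mass greater than $\tau/2$. There are thus fewer than $2/\theta$ such pairs, and $O(1/\theta)$ runs.

Cut each run greedily into \emph{blocks}, where a block is either a single cell or a union of consecutive cells with total mass at most $\tau/2$. Two consecutive blocks of a run have total mass greater than $\tau/2$, so there are $O(1/\theta)$ blocks. To obtain $G^*$, move the mass of each block of left cells to the first element of the block. Move the mass of each block of right cells to its last element. This gives the first property.

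For the second property, note that $G$ itself satisfies the desired inequality, by \eqref{eq:graded} at boundaries and by Lemma~\ref{lem:partition} elsewhere. At endpoints of blocks $G^*=G$. Inside a block consisting of one cell, Lemma~\ref{lem:partition} applies with $y=G^*(i)$.

Now suppose that $i$ splits a block $(a,b]$ consisting of several left cells. Then
\[
G(i)\le G^*(i)\le G(a)+\tau/2.
\]
The first inequality gives $F_X(i)-G^*(i)\le\tau c(i)+e$. The second gives
\[
G^*(i)-F_X(i)\le G(a)-F_X(a)+\tau/2\le\tau\left(\dep(a)+\tfrac12\right)+e.
\]
The right endpoint of a left cell is strictly deeper than its left endpoint, so depth increases along the boundaries of the block. If $i$ is a boundary, then $\dep(a)+1\le\dep(i)$. If $i$ splits a cell $u$, then $\dep(a)\le\ell(u)$. In both cases $\dep(a)+\frac12\le c(i)$, as required. Blocks of right cells are symmetric.
\end{proof}

\section{Buffering small summaries}\label{sec:buffer}

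The masses of $G^*$ must be rounded before they are stored. We cannot afford to round them whenever a tiny summary arrives, because the rounding error could exceed the weight of that summary. Small summaries will instead be collected in a buffer whose universe is the set of cells.

\subsection{Review of the optimal streaming sketch}

The following is the only outside result used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[{\citealp[Theorem 1.2]{gsw}}]\label{thm:gsw}
For $0<\eta<1$ and positive integers $M,N$, there is a deterministic algorithm that reads a stream of at most $N$ elements of $[M]$ using
\[
O\left(\eta^{-1}\bigl(\log(2+\eta N)+\log(2+\eta M)\bigr)\right)
\]
bits. After reading $t$ elements it can report, for every $k\in[M]$, how many of them are at most $k$, with additive error at most $\eta t$.
\end{theorem}

\subsection{One sketch for each range of weight ratios}

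Define
\[
j_0=\max\{\lceil\log w\rceil+4,\ \lceil L/w\rceil\},\qquad\Lambda=2^{j_0}\ge16w.
\]

\begin{lemma}\label{lem:buffer}
Let $1\le W_0\le T$ and $M=O(\theta^{-1}\log w)$. Suppose that pairs $(\nu_s,W_s)$ arrive for $s=1,2,\ldots$, where $W_s$ is a positive integer, $\nu_s$ is a measure on $[M]$ of mass at most $W_s$, and $\sum_{s\ge1}W_s<W_0/\Lambda$. There is a deterministic data structure of $O(\delta^{-1}\log w)$ bits with the following property. At any time, given the mass of $\nu=\sum_s\nu_s$, it outputs a measure $\hat\nu$ of the same mass such that
\begin{equation}\label{eq:beta}
\|\hat\nu-\nu\|_\infty\le\beta:=2\delta\sum_{s\ge1}W_s\log\frac{W_0}{W_s}.
\end{equation}
Moreover, $\beta\le\theta W_0/16$.
\end{lemma}

\begin{proof}
Every pair satisfies $j_0<\log(W_0/W_s)\le L$. Assign it to the unique class $j\in\{j_0,2j_0,4j_0,\ldots\}$ for which $j\le\log(W_0/W_s)<2j$. Since $L/j_0\le w$, at most $1+\log w$ classes occur. For class $j$, run the algorithm of Theorem~\ref{thm:gsw} with accuracy $\eta_j=\delta j\le\eps/8$. Each element of its stream represents a mass of
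\[
q_j=\eta_j4^{-j}W_0.
\]
To insert a pair of class $j$, round the cumulative function $\nu_s$ down to multiples of $q_j$. The result is $q_j$ times the counting measure of a multiset. Insert this multiset into the sketch for class $j$.

The rounding error is at most $q_j\le\eta_jW_s$. The error of the sketch, multiplied by $q_j$, is at most $\eta_j$ times the sum of $W_s$ over the class. Since $\eta_j\le\delta\log(W_0/W_s)$, adding the scaled answers of all the sketches estimates $\nu(k)$ to within $\beta$ for every $k$. Take running maxima of these estimates, clip them to $[0,\nu(M)]$, and set the last one to $\nu(M)$. This defines a measure $\hat\nu$. It does not increase the maximum error, because $\nu$ is monotone.

The sketch for class $j$ receives at most $W_0/q_j=4^j/\eta_j$ elements. Also $\eta_jM=O(w\log w)$, whose logarithm is $O(j_0)$. Hence this sketch uses $O(j/\eta_j)=O(1/\delta)$ bits, and summing over classes gives the size bound. Finally, by \eqref{eq:params},
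\[
\beta\le\frac{2\delta LW_0}{\Lambda}\le\frac{\eps W_0}{64w}\le\frac{\theta W_0}{16}.\qedhere
\]
\end{proof}

\section{Algorithm for mergeable CDF estimation}\label{sec:algorithm}

A summary stores its weight $W$ and the weight $W_0$ that it had when it was last rebuilt. In this section $\tau=\theta W_0$. The summary has three further components.
\begin{enumerate}
\item A partition $\cP$ into dyadic cells, together with a measure $K$ of mass $W_0$ called the \emph{core}. These are fixed between rebuilds.
\item A \emph{buffer} from Lemma~\ref{lem:buffer}, whose universe is the list of cells in left-to-right order. The total mass inserted into it is stored exactly.
\item Exact \emph{loads} on a few dyadic intervals strictly inside cells. They hold mass that is turned away from the buffer.
\end{enumerate}
The procedure $\Decode$ returns the sum of $K$, the buffer's estimate, and the loads. The mass assigned to a cell by the buffer, or to an interval by a load, is placed on the last element of that cell or interval.

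For a measure $G$ of integer mass $W$, the procedure $\Rebuild(G)$ sets $W_0=W$ and $\cP=\cP(G)$, and starts with an empty buffer and no loads. With $G^*$ as in Proposition~\ref{prop:compress}, its core is
\begin{equation}\label{eq:core}
K(i)=q\left\lfloor G^*(i)/q\right\rfloor\quad(i<n),\qquad K(n)=W,\qquad\text{where }q=\frac{\delta W}{2\Lambda}.
\end{equation}
The procedure $\Create(x)$ applies $\Rebuild$ to a unit mass at $x$. Merging is described in Algorithm~\ref{alg:merge}.

\medskip
\begin{algorithm2e}[H]
\caption{$\Merge(S,S')$}\label{alg:merge}
\textbf{Input}: summaries with weights $W\ge W'$, where $W_0$, $\tau$ and $\cP$ refer to $S$\;
$G'=\Decode(S')$\;
\If{$W+W'-W_0\ge W_0/\Lambda$}{
  \Return $\Rebuild(\Decode(S)+G')$\;
}
\For{each cell $u\in\cP$}{
  Let $\hat h(u)$ be the buffer's current estimate of the mass in $u$\;
  \eIf{$u$ is a singleton}{
    $\nu'(u)=G'(u)$\;
  }{
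    $\nu'(u)=\min\{G'(u),\max\{0,\tau/4-\hat h(u)\}\}$\;
  }
  Admit the leftmost $\nu'(u)$ units of the mass of $G'$ in $u$\;
  \For{each point $x\in u$ with mass that was not admitted}{
    Visit the dyadic intervals $v$ with $x\in v\subsetneq u$ from largest to smallest. Use this mass to raise the load of each non-singleton $v$ as far as $\tau$, and add any remainder to the load of $\{x\}$\;
  }
}
Insert $(\nu',W')$ into the buffer of $S$ and increase $W$ by $W'$\;
\Return $S$\;
\end{algorithm2e}
\medskip

When no rebuild occurs we say that $S$ \emph{absorbs} $S'$. The weight absorbed between rebuilds is less than $W_0/\Lambda$, so Lemma~\ref{lem:buffer} always applies.

\begin{theorem}\label{thm:main}
This scheme is deterministic and fully mergeable, has accuracy $\eps$, and has size
\[
O\left(\eps^{-1}(\log n+\log T)\log\log n\right)\text{ bits}.
\]
\end{theorem}

We first analyze what happens between two rebuilds.

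\begin{lemma}\label{lem:admit}
The total mass admitted to any non-singleton cell since the last rebuild is at most $\tau/2$. At most $4/\eps$ intervals have positive load.
\end{lemma}

\begin{proof}
Let $h(u)$ be the total mass admitted to a non-singleton cell $u$. Lemma~\ref{lem:buffer} gives $|\hat h(u)-h(u)|\le2\beta\le\tau/8$. After any step that admits positive mass to $u$, we therefore have $h(u)\le\tau/4+\tau/8$. After any step that turns away mass in $u$, we have $h(u)\ge\tau/4-\tau/8$.

The parent of an interval with positive load is consequently either a cell with $h(u)\ge\tau/8$ or an interval with load $\tau$. These parents hold disjoint portions of the absorbed mass. Their number is at most $8W_0/(\Lambda\tau)=8/(\theta\Lambda)\le2/\eps$, and each has two children.
\end{proof}

Say that the core has \emph{error $e_0$} if $|K(i)-F_{X_0}(i)|\le\tau c(i)+e_0$ for all $i$. Here $X_0$ is the multiset summarized at the last rebuild, and $c$ is defined from $\cP$ by \eqref{eq:c}.

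\begin{lemma}\label{lem:decode}
Suppose that the core of $S$ has error $e_0$. Suppose also that since its last rebuild $S$ has absorbed summaries $S_1,\ldots,S_m$, where $\Decode(S_s)$ is $e_s$-accurate for its multiset. Then $\Decode(S)$ is $(e_0+\cdots+e_m+\beta)$-accurate, with $\beta$ as in \eqref{eq:beta}.
\end{lemma}

\begin{proof}
Let $A=\sum_{s=1}^m\Decode(S_s)$. At threshold $i$, the measure $A$ differs from the counting measure of the absorbed data by at most $\theta(W-W_0)\dep(i)+\sum_{s\ge1}e_s$.

Form $A'$ from $A$ by moving each portion of mass to the last element of the cell that admitted it, or of the interval whose load received it. Such a move affects threshold $i$ only if $i$ splits that cell or interval. If $i$ is a boundary, then $A'(i)=A(i)$. If $i$ splits a cell $u$, then it splits exactly $\dep(i)-\ell(u)-1$ dyadic intervals strictly inside $u$. Each of these has load at most $\tau$. By Lemma~\ref{lem:admit},
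\[
|A'(i)-A(i)|\le\frac\tau2+\tau\bigl(\dep(i)-\ell(u)-1\bigr).
\]
In both cases $|A'(i)-A(i)|\le\tau(\dep(i)-c(i))$.

By Lemma~\ref{lem:buffer}, $\Decode(S)$ is within $\beta$ of $K+A'$ at every threshold. Its error at $i$ is thus at most
\[
\bigl[\tau c(i)+e_0\bigr]+\tau\bigl(\dep(i)-c(i)\bigr)+\Bigl[\theta(W-W_0)\dep(i)+\sum_{s\ge1}e_s\Bigr]+\beta.
\]
Since $\tau=\theta W_0$, this equals $\theta W\dep(i)+\sum_{s\ge0}e_s+\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Let $\phi(W)=W\log W$. Whenever $W=W_0+W_1+\cdots+W_r$ with positive terms,
\begin{equation}\label{eq:entropy}
\phi(W)-\sum_{s=0}^r\phi(W_s)=\sum_{s=0}^rW_s\log\frac{W}{W_s}\ge\sum_{s=1}^rW_s\log\frac{W}{W_s}.
\end{equation}
We prove by induction on the merge tree that the core of every summary has error $3\delta\phi(W_0)$, and that its decoded measure is $3\delta\phi(W)$-accurate.

For $\Create$, the input to $\Rebuild$ is $0$-accurate. The function $G^*$ takes only the values $0$ and $1$, which are multiples of $q$. Hence the core has error $0$, and both claims hold.

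Absorption does not change the core. Let $W_1,\ldots,W_m$ be the weights absorbed since the last rebuild. By Lemma~\ref{lem:decode}, the decoded measure is $e$-accurate for
\[
e=3\delta\sum_{s=0}^m\phi(W_s)+2\delta\sum_{s=1}^mW_s\log\frac{W_0}{W_s}.
\]
This is at most $3\delta\phi(W)$ by \eqref{eq:entropy}.

Finally, consider a merge that causes a rebuild. Let $W_0,\ldots,W_m$ and $\beta$ refer to the larger summary, let $W_{m+1}$ be the weight of the smaller one, and put $V=\sum_{s=0}^{m+1}W_s$. By Lemma~\ref{lem:decode}, Proposition~\ref{prop:compress} and \eqref{eq:core}, the new core has error
\begin{equation}\label{eq:newcore}
3\delta\sum_{s=0}^{m+1}\phi(W_s)+\beta+\frac{\delta V}{2\Lambda}.
\end{equation}
The rebuild condition $V-W_0\ge W_0/\Lambda$ implies $V\le2\Lambda(V-W_0)$. Moreover, $W_s\le V/2$ for every $s\ge1$. Therefore
\[
\frac{\delta V}{2\Lambda}\le\delta\sum_{s=1}^{m+1}W_s\le\delta\sum_{s=1}^{m+1}W_s\log\frac{V}{W_s}.
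\]
The term $\beta$ is at most twice the right side. By \eqref{eq:entropy}, the quantity \eqref{eq:newcore} is at most $3\delta\phi(V)$. The decoded measure of the new summary is its core, and $c(i)\le\dep(i)$, so both claims hold. This completes the induction.

By \eqref{eq:params}, a summary of weight $W\le T$ now has error at most $\theta Ww+3\delta WL\le\frac78\eps W$ at every threshold.

\smallskip
\emph{Size.} The partition is the set of leaves of a binary tree with $O(\theta^{-1}\log w)$ nodes, which can be described with one bit per node. Two more bits per cell describe the support of $K$.

Apart from the mass at $n$, which is determined by $W_0$, the masses of $K$ are $O(1/\theta)$ integer multiples of $q$. These integers sum to at most $2\Lambda/\delta$. A list of $k$ nonnegative integers with sum at most $Q$ takes $O(k\log(2+Q/k))$ bits. Since $\theta/\delta=O(L/w)=O(j_0)$, the masses take
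\[
O\left(\theta^{-1}\log(2+\theta\Lambda/\delta)\right)=O(j_0/\theta)=O\left(\eps^{-1}(w\log w+L)\right)\text{ bits}.
\]

The buffer takes $O(\delta^{-1}\log w)=O(\eps^{-1}L\log w)$ bits.

It remains to count the exact values. Every mass in the algorithm is obtained from integer multiples of $1$, $\tau/4$, $q$ and the $q_j$ by addition, subtraction, minimum and maximum. Each of these, in every summary, is an integer multiple of $\theta\delta4^{-L}/(4\Lambda)$. As $1/\eps\le T$, a mass takes $O(L+\log w)$ bits. An interval takes $O(w)$ bits. By Lemma~\ref{lem:admit}, the loads and the stored totals take $O(\eps^{-1}(w+L))$ bits.

The sum of these bounds is $O(\eps^{-1}(w+L)\log w)$.
\end{proof}

\section{Multivariate CDFs}\label{sec:multi}

For a multiset $X$ in $[n]^d$, let $F_X(i)$ count the points $x\in X$ with $x_k\le i_k$ for all $k\in[d]$. Summary schemes and their accuracy are defined as before. By inclusion and exclusion, accuracy $\eps$ gives the number of points in any axis-parallel box to within $2^d\eps|X|$.

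\begin{theorem}\label{thm:multi}
For each fixed $d$ there is a deterministic, fully mergeable summary scheme on $[n]^d$ with accuracy $\eps$ and size
\[
\eps^{-1}(\log n+\log T)\cdot\log^{O(1)}\!\left(\eps^{-1}\log(nT)\right)\text{ bits}.
\]
The implicit constants depend only on $d$.
\end{theorem}

We apply Lemma~\ref{lem:partition} to each marginal and use the product of the resulting partitions. The product has too many cells to store a count for each, so the core becomes a short list of sparse measures. Appendix~\ref{app:multi} contains the proof.

\section{Discussion and Open Problems}\label{sec:discussion}

A mergeable scheme gives a streaming algorithm by merging one singleton at a time. The lower bound of \citet[Theorem~1.3]{wang} therefore applies: $\Omega(\eps^{-1}(\log(\eps n)+\log(\eps T)))$ bits are necessary when $\min\{n,T\}\gg1/\eps\gg1$. For small $\eps$ and $n,T\ge\eps^{-2}$, Theorem~\ref{thm:main} is thus optimal up to a factor of $O(\log\log n)$. We have not closed this gap. The factor arises both from the mass classes of Lemma~\ref{lem:partition} and from the ratio classes of Lemma~\ref{lem:buffer}, so an improvement along these lines would have to remove both.

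Our theorems bound the size of a summary and make no claim about running time. In one dimension, the only step that may take more than polynomial time in $1/\eps$, $\log n$ and $\log T$ is feeding a multiset to the sketch of Theorem~\ref{thm:gsw} one element at a time. A q-digest accepts weighted elements directly. Using it in place of that sketch gives polynomial running time, with the size bound of Theorem~\ref{thm:multi}. It would be useful to attain the bound of Theorem~\ref{thm:main} with fast merges, and without knowing $T$ in advance.

\citet{ogkg} ask about multivariate estimation using halfspaces. In the merging model we do not know whether Theorem~\ref{thm:multi} has an analogue for halfspace counts, even for constant $\eps$. Our argument encloses each range between two shallower ranges, one coordinate at a time. For halfspaces, the cells would have to serve all directions at once.

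\appendix
\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

In this appendix set $\theta=\eps/(2dw)$, $\delta=\eps/(24L)$ and $\kappa=\log((w+L)/\eps)$. For a vector of thresholds let $\dep(i)=\sum_k\dep(i_k)$, and define $e$-accuracy by \eqref{eq:graded}. We use two known results.
\begin{enumerate}
\item[(A)] For fixed $d$, every finitely supported measure of mass $\omega$ on $\mathbb{R}^d$ can be replaced by a measure of the same mass, spread equally over a list of $\delta^{-1}\log^{O(1)}(1/\delta)$ points of its support, so that its cumulative function changes by at most $\delta\omega$ \citep{matousek,phillips}. We call this \emph{reducing} the measure.
\item[(B)] A deterministic algorithm storing $k$ items with counters estimates every frequency in a stream of length $t$ to within $t/k$ \citep{mg}.
\end{enumerate}

\subsection{The grid}

Let $G$ have mass $W$ and be $e$-accurate for $X$, and let $\tau=\theta W$. Write $G_k$ for its $k$th marginal. The partition $\cP(G_k)$ has at most $M=O(\theta^{-1}\log w)$ cells. Let $c_k$ be its function \eqref{eq:c}, and call the product of the $d$ partitions the \emph{grid}. To \emph{snap} a measure is to move its mass in each grid cell to the upper corner of that cell. If $K$ is obtained by snapping $G$, then
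\begin{equation}\label{eq:grid}
|K(i)-F_X(i)|\le\tau\sum_kc_k(i_k)+e.
\end{equation}
To see this, let $(a_k,b_k]$ be an anchor of the cell split by $i_k$, or set $a_k=b_k=i_k$ if $i_k$ is a boundary. All coordinates of $a$ and $b$ are boundaries, so $K$ agrees with $G$ at $a$ and $b$. Hence
\[
K(i)-F_X(i)\le G(b)-F_X(a)\le\sum_k\Bigl(G_k\bigl((a_k,b_k]\bigr)+\tau\dep(a_k)\Bigr)+e.
\]
By \eqref{eq:anchor}, the $k$th summand is at most $\tau c_k(i_k)$. The other direction is symmetric.

\subsection{The buffer}

Let $D=(1+\lceil\log M\rceil)^d$. There are $D$ ways to choose a dyadic level in each coordinate of $[M]^d$, and each choice partitions $[M]^d$ into boxes. Every orthant is a disjoint union of at most $D$ boxes from these partitions. Running (B) on each partition with $\lceil D/\eta\rceil$ counters therefore estimates all orthant counts to within $\eta t$. For at most $N$ insertions, this takes $O(D^2\eta^{-1}\log(MN))$ bits.

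Use this sketch in the construction of Lemma~\ref{lem:buffer}, with classes $j=1,2,4,\ldots$ up to $L$ and accuracies $\eta_j=\delta j$. To insert a measure of class $j$, round each of its at most $M^d$ cell masses down to a multiple of $q_j=\eta_j4^{-j}W_0/M^d$. The rounding error is again at most $\eta_jW_s$. All orthant estimates are therefore within the quantity $\beta$ of \eqref{eq:beta}.

To decode the buffer, choose a measure on the grid with the correct total mass that minimizes the largest deviation from these estimates. The true measure is a candidate, so the chosen measure has error at most $2\beta$. Class $j$ receives at most $4^jM^d/\eta_j$ elements, so it takes $O(D^2(j+\kappa)/(\delta j))$ bits. The whole buffer takes $\delta^{-1}\kappa^{O(1)}$ bits.

\subsection{Completing the proof}

A summary now consists of $W$, $W_0$, a grid, a buffer, and a core stored as a list of reduced measures called \emph{parts}. Each part represents a group of input elements, and its mass is the size of that group. The buffer represents the group of absorbed elements. There are no loads. The procedure $\Decode$ returns the sum of the parts and the decoded buffer, with all mass on upper corners of grid cells. The procedure $\Create$ computes the grid of a unit mass and snaps that mass to form a single part.

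Consider a merge with $W\ge W'$. If $W+W'-W_0<\theta W_0/2$, snap the decoded smaller summary to the grid of the larger one and insert it into the buffer. Snapping all the absorbed mass changes the cumulative function at $i$ by less than $\theta W_0/2$. It makes no change unless some $i_k$ splits a cell, and in that case $\sum_kc_k(i_k)\le\dep(i)-\frac12$. Together with \eqref{eq:grid}, this proves Lemma~\ref{lem:decode} in the present setting, with $2\beta$ in place of $\beta$.

Otherwise we rebuild, using a version of the logarithmic method of \citet{bs}. Let $V=W+W'$. Collect the parts of both summaries, and treat each nonempty decoded buffer as one more part.
\begin{enumerate}
\item While two parts have masses within a factor of two, replace them by their sum.
\item Replace all parts of mass less than $\theta V$ by their sum.
\item Reduce every remaining part that was produced by step 1 or step 2.
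\item Compute the grid for the sum of all parts, snap each part to it, and start an empty buffer.
\end{enumerate}
Each buffer has mass less than $\theta V$, so it takes part in step 1 or step 2. Thus every part in the new core is reduced. There are at most $\log(1/\theta)+2$ parts.

Step 4 adds nothing to the error $e$, by \eqref{eq:grid}. To account for step 3, charge $\delta$ to each input element whose part is reduced. The size of an element's group never decreases, and it grows by a factor of at least $3/2$ whenever the group takes part in step 1. Over the whole merge tree, reductions of parts from step 1 charge each element at most $\delta\log_{3/2}T\le2\delta L$.

After step 1, successive masses differ by a factor greater than two. The part formed in step 2 therefore has mass less than $2\theta V$. The rebuild condition gives $\theta V\le3(V-W_0)$, so reducing this part costs at most $6\delta(V-W_0)$. In the notation of the proof of Theorem~\ref{thm:main}, this cost plus the buffer error $2\beta$ is at most
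\[
10\delta\sum_{s\ge1}W_s\log\frac{V}{W_s}.
\]
The induction based on \eqref{eq:entropy} bounds the total of these errors by $10\delta\phi(W)$ in a summary of weight $W$. Including the charges from step 1, its decoded measure is $12\delta LW$-accurate. Its error at any threshold is at most $\theta Wdw+12\delta LW=\eps W$.

Finally, the grid takes $O(\theta^{-1}\log w)$ bits. Each of the $O(\kappa)$ parts is described by its integer mass and a list of $\delta^{-1}\kappa^{O(1)}$ grid cells, each named with $O(\kappa)$ bits. Adding the buffer gives a total of $\eps^{-1}(w+L)\kappa^{O(1)}$ bits. \qed

\end{document}
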